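\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\B{\mathbb{B}}
\def\cA{\mathcal{A}}\def\cB{\mathcal{B}}\def\cL{\mathcal{L}}\def\cR{\mathcal{R}}
\def\ox{\bar x}\def\lm{\lambda}\def\olm{\bar\lambda}\def\hlm{\widehat\lambda}\def\hC{\widehat C}
\def\Lm{\Lambda}\def\Th{\Theta}\def\ph{\varphi}\def\ve{\varepsilon}\def\om{\omega}
\def\la{\langle}\def\ra{\rangle}\def\sm{\tfrac12}\def\dist{{\rm dist}}\def\prox{{\rm prox}}

\begin{document}
\begin{center}
{\bf LOCAL R-LINEAR CONVERGENCE OF A ONE-STEP AUGMENTED LAGRANGIAN METHOD FROM ARBITRARY INITIAL MULTIPLIERS\\ FOR PIECEWISE LINEAR-QUADRATIC COMPOSITE PROBLEMS\\ UNDER SECOND-ORDER SUFFICIENCY}
\end{center}
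\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
The local theory of augmented Lagrangian methods without constraint qualifications requires accurate solutions of nonconvex subproblems and a good initial estimate of a Lagrange multiplier. We remove both requirements for piecewise linear-quadratic composite problems over polyhedral sets. The method we study keeps the classical multiplier update and a fixed penalty parameter $\rho$, and replaces each subproblem with one projected gradient step whose stepsize is a suitable multiple of $1/\rho$. Suppose that the smooth data have locally Lipschitz second derivatives and that the second-order sufficient condition holds at $\ox$ for at least one multiplier. We prove that for any bounded set of initial multipliers, any sufficiently large $\rho$, and any primal starting point within $O(1/\rho)$ of $\ox$, the primal-dual sequence converges R-linearly. No constraint qualification is assumed, and the limiting multiplier may be critical. The convergence ratio depends in general on the starting point. It is uniform near a multiplier satisfying the second-order sufficient condition, and also when all multipliers satisfy it.}

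\section{Introduction}

The augmented Lagrangian method (ALM) is known for its tolerance of degenerate constraints. This paper asks how much of the method, and how much knowledge of the solution, this tolerance requires. We consider the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Th,
\end{equation}
where $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are of class $\mathcal C^2$, the set $\Th$ is a convex polyhedron, and $g:\R^m\to(-\infty,\infty]$ is convex piecewise linear-quadratic (CPLQ). Nonlinear programs, minimax problems and $\ell_1$-regularized problems are of this form. The Lagrangian of \eqref{comp} is $L(x,\lm)=\ph(x)+\la\lm,\Phi(x)\ra$, and its augmented Lagrangian is
\begin{equation}\label{aug}
\cL(x,\lm,\rho)=\min_{z\in\R^m}\Big\{\ph(x)+g(z)+\la\lm,\Phi(x)-z\ra+\frac\rho2\|\Phi(x)-z\|^2\Big\}.
\end{equation}
The ALM alternates between minimizing $\cL(\cdot,\lm,\rho)$ over $\Th$ and updating $\lm$.

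The classical local analysis \cite{Ber82} assumes a unique multiplier. Fern\'andez and Solodov \cite{fs12} proved linear convergence for nonlinear programs under the second-order sufficient condition (SOSC) only, and Izmailov, Kurennoy and Solodov \cite{iks15} treated noncritical multipliers. Hang and Sarabi \cite{hs21}, whose paper is our starting point, showed that the SOSC is equivalent to quadratic growth of \eqref{aug} and obtained Q-linear convergence for \eqref{comp} when $\Th$ is affine. They later covered nonpolyhedral functions $g$ under a calmness assumption \cite{hs23}, and the stabilized SQP method \cite{hs26}. Rockafellar \cite{r23} gave a different analysis under strong variational sufficiency.

Two hypotheses separate the theorems of \cite{fs12,hs21} from the statement that the SOSC alone makes the ALM work. The first concerns the subproblems. One needs an approximate stationary point lying close enough to the current iterate. In \cite{hs21} such a point is obtained by minimizing $\cL$ globally over a ball, a task that can be NP-hard arbitrarily near the solution (Example~\ref{hard}). The second is that the initial multiplier must be close to a multiplier $\olm$ at which the SOSC holds. When multipliers are not unique, even an excellent primal approximation does not single out such a $\olm$. The multiplier set may also contain \emph{critical} multipliers, at which the error bound behind these theorems fails. They are known to attract the dual iterates of many methods and to slow them down \cite{is15}.

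We show that both hypotheses can be dropped, together with the assumption that $\Th$ is affine. Consider the explicit iteration
\begin{equation}\label{alg}
\begin{aligned}
z^{k+1}&=\prox_{\rho^{-1}g}\big(\Phi(x^k)+\rho^{-1}\lm^k\big),\qquad
\lm^{k+1}=\lm^k+\rho\big(\Phi(x^k)-z^{k+1}\big),\\
x^{k+1}&=P_\Th\Big(x^k-\frac c\rho\nabla_xL(x^k,2\lm^{k+1}-\lm^k)\Big).
\end{aligned}
\end{equation}
The first line is the usual multiplier update. The second is one projected gradient step for the function in braces in \eqref{aug}, with $(z,\lm)=(z^{k+1},\lm^{k+1})$. For equality constraints it is exactly one projected gradient step for $\cL(\cdot,\lm^{k+1},\rho)$.

Our main result, Theorem~\ref{main}, assumes that the second derivatives of $\ph$ and $\Phi$ are Lipschitz near $\ox$, that $c\|\nabla\Phi(\ox)\|^2<1$, and that the SOSC holds at $\ox$ for \emph{some} multiplier. It states that for every $D>0$ and every sufficiently large $\rho$, \emph{every} sequence \eqref{alg} with $\|x^0-\ox\|\le D/\rho$ and $\|\lm^0\|\le D$ converges R-linearly to $(\ox,\hlm)$ for some multiplier $\hlm$. The result is thus local in $x$ only; one may always start from $\lm^0=0$. The limit $\hlm$ need not satisfy the SOSC and may be critical. In comparison with \cite{hs21}, the rate is R-linear rather than Q-linear, and its ratio depends on the starting point. This dependence cannot be avoided (Example~\ref{ratio}), and $\mathcal C^2$ data are not enough (Example~\ref{c2}). Theorem~\ref{unif} gives a uniform ratio if $\lm^0$ is close to a multiplier satisfying the SOSC, or if all multipliers satisfy it.

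The iteration \eqref{alg} itself is not new. Gradient methods on augmented Lagrangians go back to Arrow and Solow \cite{as58}, and \eqref{alg} is a nonlinear form of the Chambolle--Pock method \cite{cp11}, as in \cite{bksv16,v14}. Analyses of such nonlinear forms use an Aubin property \cite{v14} or growth conditions on the unaugmented Lagrangian \cite{cmv19}. Recent work on related methods relies on local regularity assumptions \cite{zl26}, on bounding dual steps by primal steps \cite{ldww26}, or on local strong convexity of $\cL$ \cite{xyl26}. There are also primal methods that converge linearly without a multiplier estimate \cite{a00,dl18}, but they solve a convex program at each iteration. We know of no earlier theorem giving linear convergence of an explicit method under the SOSC at one unknown multiplier.

The mechanism is visible in the constraint $\sm x^2=0$ with zero objective, whose primal-dual flow is $\dot x=-\lm x$, $\dot\lm=\sm x^2$. Along this flow
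\[
\frac{d}{dt}\Big(\frac14x^2+\frac12(\lm-\mu)^2\Big)=-\frac\mu2x^2\quad\mbox{for every }\mu\in\R .
\]
Taking $\mu>0$, where the SOSC holds, gives convergence from any initial multiplier. This computation is familiar from high-gain adaptive control \cite{wb84}. Taking the critical multiplier $\mu=0$ gives a conservation law, which forbids a slow approach to that multiplier. We prove that both facts survive, up to controllable errors, for the general problem \eqref{comp} and the discrete iteration \eqref{alg}. Besides the quadratic growth theorem of \cite{hs21}, we use the metric of He and Yuan \cite{hy12} for the Chambolle--Pock method, and polyhedral error bounds in the manner of Robinson \cite{rob81} and Luo and Tseng \cite{lt92}.

Section~\ref{s2} collects preliminaries. Section~\ref{s3} establishes the two variational estimates that replace the identity above. Section~\ref{s4} proves convergence from arbitrary multipliers, and Section~\ref{s5} proves the linear rate. Section~\ref{s6} contains the examples.

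\section{Preliminary Definitions and Results}\label{s2}

We use the notation of \cite{rw}. In particular, $T_\Th$, $N_\Th$ and $P_\Th$ are the tangent cone, the normal cone and the projection, $\prox_g(y)$ is the minimizer of $g+\sm\|\cdot-y\|^2$, and ${\rm d}g$ and ${\rm d}^2g$ are the first and second subderivatives. A proper convex function is CPLQ if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two. The set of Lagrange multipliers at $\ox\in\Th$ is
\[
\Lm=\big\{\lm\in\partial g(\Phi(\ox))\;\big|\;-\nabla_xL(\ox,\lm)\in N_\Th(\ox)\big\}.
\]
The SOSC holds at $(\ox,\olm)$, where $\olm\in\Lm$, if
\begin{equation}\label{sosc}
\la\nabla^2_{xx}L(\ox,\olm)w,w\ra+{\rm d}^2g(\Phi(\ox),\olm)(\nabla\Phi(\ox)w)>0
\end{equation}
for all nonzero $w\in T_\Th(\ox)$ orthogonal to $\nabla_xL(\ox,\olm)$. The following assumption is in force through Section~\ref{s5}.
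\begin{itemize}
\item[{\bf(H)}] The function $g$ is CPLQ, the set $\Th$ is a convex polyhedron, and $\ph$ and $\Phi$ are $\mathcal C^2$ with second derivatives that are Lipschitz near $\ox$. The SOSC \eqref{sosc} holds for some $\olm\in\Lm$. The constant $c>0$ satisfies $c\|\nabla\Phi(\ox)\|^2<1$.
\end{itemize}
The SOSC enters our proofs only through the next result, which is \cite[Theorem~4.3]{hs21} and is valid for every polyhedral $\Th$.

\begin{Theorem}[uniform quadratic growth]\label{growth}
If the SOSC holds at $(\ox,\olm)$, then there are $\ell,\gamma,\rho_0>0$ such that
\begin{equation}\label{qg}
\cL(x,\mu,\rho_0)\ge\ph(\ox)+g(\Phi(\ox))+\ell\|x-\ox\|^2\quad\mbox{for all }x\in\Th\cap\B_\gamma(\ox)
\end{equation}
whenever $\mu\in\Lm\cap\B_\gamma(\olm)$.
\end{Theorem}

We fix such constants and call any $\mu\in\Lm$ satisfying \eqref{qg} a \emph{growth multiplier}. Translations do not affect \eqref{alg}, so in all proofs we assume that
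\[
\ox=0,\qquad\Phi(0)=0,\qquad\ph(0)=g(0)=0,\qquad\mbox{and we put}\quad A=\nabla\Phi(0).
\]

\begin{Lemma}[Hoffman's error bound]\label{hoff}
Let $G$ be a polyhedron and $B$ an affine mapping. There are $\kappa,\delta>0$ such that for each $\om\in G$ with $\|B(\om)\|\le\delta$ some $\om'\in G$ satisfies $B(\om')=0$ and $\|\om-\om'\|\le\kappa\|B(\om)\|$.
\end{Lemma}

If $0\in B(G)$, this is the theorem of \cite{h52}. Otherwise it is vacuous for small $\delta$, since $B(G)$ is closed.

Our estimates concern the set
\[
\Gamma=\big\{\om=(x,\nu,z,\lm)\;\big|\;\nu\in N_\Th(x),\ \lm\in\partial g(z)\big\}.
\]
By \cite[Proposition~12.30]{rw}, it is the union of finitely many convex polyhedra $G_1,\dots,G_N$, which we call its \emph{pieces}.

\begin{Lemma}[identities on a piece]\label{piece}
Let $G$ be a piece of $\Gamma$.
\begin{itemize}
\item[{\rm(a)}] If $\om,\om'\in G$, then $g(z')-g(z)=\sm\la\lm+\lm',z'-z\ra$ and $\la\nu,x'-x\ra=\la\nu',x'-x\ra=0$.
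\item[{\rm(b)}] If $\om_i=(x_i,\nu_i,z_i,\lm_i)\in{\rm span}(G-G)$ for $i=1,2$, then $\la\lm_1,z_2\ra=\la\lm_2,z_1\ra$ and $\la\nu_2,x_1\ra=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The segment $(1-t)\om+t\om'$, $t\in[0,1]$, lies in $\Gamma$. Hence the convex function $t\mapsto g((1-t)z+tz')$ has the subgradient $\la(1-t)\lm+t\lm',z'-z\ra$ at $t$, and integration gives the first formula in (a). The same argument for the indicator function of $\Th$ gives $\la(1-t)\nu+t\nu',x'-x\ra=0$ on $(0,1)$, which completes (a).

By bilinearity, it is enough to prove (b) when $\om$, $\om+\om_1$ and $\om+\om_2$ belong to $G$ for a fixed $\om$. Adding the first formula in (a) along the three sides of this triangle gives $\la\lm_1,z_2\ra=\la\lm_2,z_1\ra$. By (a), the vector $\nu+\nu_2$ is orthogonal to $x_2$ and to $x_1-x_2$, and $\nu$ is orthogonal to $x_1$. Thus $\la\nu_2,x_1\ra=0$.
\end{proof}

\section{Variational Properties of the Lagrangian}\label{s3}

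To each $\om=(x,\nu,z,\lm)\in\Gamma$ we attach the residuals and the value
\[
v=\nabla_xL(x,\lm)+\nu,\qquad u=z-\Phi(x),\qquad W=\ph(x)+g(z)-\la\lm,u\ra .
\]
The central object of the paper is the weighted pairing
\begin{equation}\label{psi}
\Psi_\mu(\om)=\sm\la v,x\ra+\la u,\lm-\mu\ra,\qquad\mu\in\Lm .
\end{equation}
Without the factor $\sm$, this would be the expression that tests monotonicity of the KKT mapping. With it, the Hessian of $L(\cdot,\lm)$ cancels and only the Hessian of $L(\cdot,\mu)$ remains, however far $\lm$ is from $\mu$.

In this section we fix $R_0>0$ and consider only multipliers $\lm,\mu,\hlm$ of norm at most $R_0$. The constants $C$, and those in $O(\cdot)$, depend only on $R_0$, on the problem data and on $\ell,\gamma,\rho_0$.

\begin{Lemma}[estimates for the residuals]\label{euler}
There is $\delta_1>0$ such that the following hold for $\om\in\Gamma$.
\begin{itemize}
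\item[{\rm(a)}] If $\|x\|\le\delta_1$ and $\mu\in\Lm$, then $\la v,x\ra+\la u,\lm-\mu\ra\ge-C\|x\|^2$.
\item[{\rm(b)}] If $\sigma:=\|x\|+\|u\|+\|v\|\le\delta_1$, then $|W-\sm\la v,x\ra|\le C\sigma(\|u\|+\|x\|^2)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\nu_\mu=-\nabla_xL(0,\mu)\in N_\Th(0)$. Then $v=A^*(\lm-\mu)+\nu-\nu_\mu+O(\|x\|)$ and $u=z-Ax+O(\|x\|^2)$. So the left-hand side in (a) equals $\la\nu-\nu_\mu,x\ra+\la\lm-\mu,z\ra+O(\|x\|^2)$, and (a) follows from the monotonicity of $N_\Th$ and $\partial g$.

To prove (b), consider the affine mapping $B(\om)=(x,z,\nabla_xL(0,\lm)+\nu)$, for which $\|B(\om)\|\le C\sigma$. If $\delta_1$ is small, Lemma~\ref{hoff} provides a point $\om'=(0,\nu',0,\lm')$ in the same piece as $\om$ with $\nu'=-\nabla_xL(0,\lm')$ and $\|\lm-\lm'\|\le C\sigma$. Let $\lm''=\sm(\lm+\lm')$. Lemma~\ref{piece}(a) gives $g(z)=\la\lm'',z\ra$ and $\la\nu,x\ra=\la\nu',x\ra=0$. Therefore
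\[
W=L(x,\lm'')+\la\lm''-\lm,u\ra=L(x,\lm'')+O(\sigma\|u\|).
\]
Since $L(0,\lm'')=0$, the trapezoidal rule yields
\[
L(x,\lm'')=\sm\la\nabla_xL(x,\lm'')+\nabla_xL(0,\lm''),x\ra+O(\|x\|^3).
\]
The sum of the two gradients equals $v-\nu-\nu'+\sm(\nabla\Phi(x)-A)^*(\lm'-\lm)$. Hence $L(x,\lm'')=\sm\la v,x\ra+O(\sigma\|x\|^2)$, and (b) follows.
\end{proof}

The first main estimate does not require $\lm$ to be near $\mu$, or even near $\Lm$.

\begin{Theorem}[weighted monotonicity at a growth multiplier]\label{mono}
There is $\delta_2>0$ such that for every growth multiplier $\mu$ and every $\om\in\Gamma$ with $\|x\|+\|u\|\le\delta_2$ we have
\[
\Psi_\mu(\om)\ge\frac\ell2\|x\|^2-C\|u\|^2-C\|v\|\big(\|u\|+\|x\|^2\big).
\]
\end{Theorem}

\begin{proof}
Take $\delta_2\le\min\{\gamma,\delta_1/2\}$ and suppose first that $\|v\|\le\delta_1/2$. By \eqref{aug}, \eqref{qg} and Lemma~\ref{euler}(b),
\begin{align*}
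\Psi_\mu(\om)&=\big(\ph(x)+g(z)-\la\mu,u\ra\big)-\big(W-\sm\la v,x\ra\big)\\
&\ge\ell\|x\|^2-\frac{\rho_0}2\|u\|^2-C\big(\|x\|+\|u\|+\|v\|\big)\big(\|u\|+\|x\|^2\big).
\end{align*}
The claim follows by applying Young's inequality to $\|x\|\|u\|$ and shrinking $\delta_2$. If $\|v\|>\delta_1/2$, then Lemma~\ref{euler}(a) gives
\[
\Psi_\mu(\om)-\frac\ell2\|x\|^2\ge\sm\la u,\lm-\mu\ra-C\|x\|^2\ge-C\big(\|u\|+\|x\|^2\big),
\]
and we may insert the factor $2\|v\|/\delta_1>1$ on the right.
\end{proof}

The second main estimate says that $\Psi_{\hlm}$ almost vanishes near an \emph{arbitrary} multiplier $\hlm$, provided that the residuals are small. Fix $\hlm\in\Lm$, and put $\widehat\om=(0,-\nabla_xL(0,\hlm),0,\hlm)\in\Gamma$, $H=\nabla^2_{xx}L(0,\hlm)$ and $\eta=\lm-\hlm$. The residuals and the value of the quadratic model of \eqref{comp} at $(0,\hlm)$ are
\[
v_\circ=\nabla_xL(0,\lm)+Hx+\nu,\qquad u_\circ=z-Ax,\qquad W_\circ=L_\circ(x,\lm)+g(z)-\la\lm,z\ra,
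\]
where $L_\circ(x,\lm)=\la\nabla_xL(0,\lm),x\ra+\sm\la Hx,x\ra$. Taylor's formula shows that
\begin{equation}\label{model}
v_\circ=v+O\big(\|x\|(\|x\|+\|\eta\|)\big),\qquad u_\circ=u+O(\|x\|^2).
\end{equation}
We write $\hC$ for constants that may also depend on $\hlm$. The distinction between $C$ and $\hC$ is essential in Section~\ref{s5}.

\begin{Lemma}[value of the quadratic model]\label{loj}
For all $\om,\om'\in\Gamma$,
\begin{equation}\label{wdiff}
W_\circ(\om')-W_\circ(\om)\le\la v_\circ(\om'),x'-x\ra-\la u_\circ(\om),\lm'-\lm\ra+C\|x'-x\|^2.
\end{equation}
Moreover, for all $\om\in\Gamma$ sufficiently close to $\widehat\om$,
\begin{equation}\label{wloj}
2W_\circ=\la v_\circ,x\ra-\la u_\circ,\eta\ra\qquad\mbox{and}\qquad|W_\circ|\le\hC\big(\|v_\circ\|^2+\|u_\circ\|^2\big).
\end{equation}
\end{Lemma}

\begin{proof}
We have
\[
L_\circ(x',\lm')-L_\circ(x,\lm)=\la v_\circ(\om')-\nu',x'-x\ra-\sm\la H(x'-x),x'-x\ra+\la Ax,\lm'-\lm\ra .
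\]
Together with $\la\nu',x'-x\ra\ge0$ and $g(z')-\la\lm',z'\ra\le g(z)-\la\lm',z\ra$, this proves \eqref{wdiff}.

The trapezoidal rule is exact for the quadratic function $L_\circ$. So if $\om$ and $\om'$ lie in the same piece, Lemma~\ref{piece}(a) gives
\begin{equation}\label{trap}
2W_\circ(\om)-2W_\circ(\om')=\la v_\circ(\om)+v_\circ(\om'),x-x'\ra-\la u_\circ(\om)+u_\circ(\om'),\lm-\lm'\ra .
\end{equation}
Pieces are closed, so a piece $G$ containing a point $\om$ close to $\widehat\om$ also contains $\widehat\om$. Since $v_\circ$, $u_\circ$ and $W_\circ$ vanish at $\widehat\om$, formula \eqref{trap} yields the equality in \eqref{wloj} on all of $G$. Lemma~\ref{hoff}, applied to $B=(v_\circ,u_\circ)$, provides $\om'\in G$ with $B(\om')=0$ and $\|\om-\om'\|\le\hC\|B(\om)\|$. Then $W_\circ(\om')=0$ by the equality just proved, and \eqref{trap} gives the inequality in \eqref{wloj}.
\end{proof}

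\begin{Theorem}[approximate conservation law at an arbitrary multiplier]\label{cons}
For all $\om\in\Gamma$ sufficiently close to $\widehat\om$ we have
\[
|\Psi_{\hlm}(\om)|\le\hC\Big(\|u\|^2+\|v\|^2+\|x\|^2\big(\|x\|+\|\eta\|\big)^2\Big)+C\big(\|u\|\|x\|+\|x\|^3\big).
\]
\end{Theorem}

\begin{proof}
Let $Q=\la\eta,\nabla^2\Phi(0)(x,x)\ra$. Since $W=L(x,\lm)+g(z)-\la\lm,z\ra$, the following equalities hold up to terms $O(\|x\|^3)$:
\[
W=W_\circ+\sm Q,\qquad\la v,x\ra=\la v_\circ,x\ra+Q,\qquad\la u,\eta\ra=\la u_\circ,\eta\ra-\sm Q.
\]
With the equality in \eqref{wloj}, they give $\la v,x\ra-\la u,\eta\ra=3W-W_\circ+O(\|x\|^3)$. Equivalently,
\[
\Psi_{\hlm}(\om)=W_\circ-3\big(W-\sm\la v,x\ra\big)+O(\|x\|^3).
\]
It remains to estimate the first term by \eqref{wloj} and \eqref{model}, and the second by Lemma~\ref{euler}(b).
\end{proof}

\section{Convergence from Arbitrary Multipliers}\label{s4}

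We now turn to the method.

\begin{Algorithm}[one-step augmented Lagrangian method]\label{Alg}
Choose $\rho>0$ and $(x^0,\lm^0)\in\R^n\times\R^m$. For $k=0,1,\dots$, compute $z^{k+1}$, $\lm^{k+1}$ and $x^{k+1}$ by \eqref{alg}.
\end{Algorithm}

A change of scale turns this algorithm into a small perturbation of a method for a polyhedral convex problem. Put
\[
\ve=1/\rho,\qquad\xi^k=\rho x^k,\qquad q^k=(\xi^k,\lm^k).
\]
Define $g_\ve(\zeta)=g(\ve\zeta)/\ve$, $\Phi_\ve(\xi)=\Phi(\ve\xi)/\ve$ and $\Th_\ve=\Th/\ve$ for $\ve>0$, and let $g_0={\rm d}g(0)$, $\Phi_0=A$ and $\Th_0=T_\Th(0)$. Then \eqref{alg} reads $q^{k+1}=F_\ve(q^k)$, where $F_\ve(\xi,\lm)=(\xi^+,\lm^+)$ is given by
\[
\lm^+=(I-\prox_{g_\ve})\big(\lm+\Phi_\ve(\xi)\big),\qquad
\xi^+=P_{\Th_\ve}\big(\xi-c\nabla_xL(\ve\xi,2\lm^+-\lm)\big).
\]
For all $\ve\ge0$ we have $\partial g_\ve(0)=\partial g(0)$ and $N_{\Th_\ve}(0)=N_\Th(0)$, so each point of $\{0\}\times\Lm$ is fixed by $F_\ve$. Let $S$ be the set of fixed points of $F_0$. If $(\xi,\lm)\in S$, then $\lm\in\partial g_0(A\xi)\subset\partial g(0)$ and $-\nabla_xL(0,\lm)\in N_{\Th_0}(\xi)\subset N_\Th(0)$. Thus
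\begin{equation}\label{S}
\{0\}\times\Lm\subset S\subset\R^n\times\Lm .
\end{equation}
Since $c\|A\|^2<1$, the matrix
\[
M=\begin{pmatrix}c^{-1}I&A^*\\A&I\end{pmatrix}
\]
is positive definite. Let $\|\cdot\|_M$ be the associated norm, let $d(q)$ be the distance from $q$ to $S$ in this norm, and set $\bar q=(0,\olm)$ and $\cB_R=\{q\,|\,\|q-\bar q\|_M\le R\}$.

From now on, the constants $C$ and those in $O(\cdot)$ may also depend on $c$ and $R$, but \emph{never on $\ve$, on $k$, or on the starting point}. The same applies to the threshold in the phrase ``for small $\ve$''. We use Section~\ref{s3} with an $R_0$ that bounds the dual components of the points of $\cB_R$.

\begin{Lemma}[one-step estimates]\label{step}
For every $R>0$ there is $\theta\in(0,1)$ such that, for small $\ve\ge0$ and all $q=(\xi,\lm)$ and $q'$ in $\cB_R$,
\begin{gather}
\|F_\ve(q)-F_\ve(q')\|_M^2+\|(q-F_\ve(q))-(q'-F_\ve(q'))\|_M^2\le(1+C\ve)\|q-q'\|_M^2,\label{firm}\\
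d(F_\ve(q))\le\theta d(q)+C\ve\|\xi\|,\qquad\|F_\ve(q)-q\|_M\le C\big(d(q)+\ve\|\xi\|\big).\label{fast}
\end{gather}
\end{Lemma}

\begin{proof}
The mappings $\prox_{g_\ve}$ and $P_{\Th_\ve}$ are nonexpansive and vanish at $\olm$ and at $0$, respectively. So $F_\ve(\cB_R)$ is bounded uniformly in small $\ve$. The vectors
\[
\zeta=\Phi_\ve(\xi)+\lm-\lm^+,\qquad\nu=c^{-1}(\xi-\xi^+)-\nabla_xL(\ve\xi,2\lm^+-\lm)
\]
satisfy $\lm^+\in\partial g_\ve(\zeta)$ and $\nu\in N_{\Th_\ve}(\xi^+)$. Define $\zeta',\nu'$ in the same way from $q'$, and write $p=(p_1,p_2)=q-q'$ and $p^+=F_\ve(q)-F_\ve(q')$. Up to terms $O(\ve\|p\|+\ve\|p^+\|)$,
\[
\zeta-\zeta'=Ap_1+p_2-p_2^+,\qquad\nu-\nu'=c^{-1}(p_1-p_1^+)-A^*(2p_2^+-p_2).
\]
Monotonicity therefore gives
\[
0\le\la\nu-\nu',p_1^+\ra+\la\zeta-\zeta',p_2^+\ra=\la M(p-p^+),p^+\ra+O\big(\ve\|p\|^2+\ve\|p^+\|^2\big).
\]
Since $2\la M(p-p^+),p^+\ra=\|p\|_M^2-\|p^+\|_M^2-\|p-p^+\|_M^2$, we obtain \eqref{firm}.

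We next prove \eqref{fast} for $\ve=0$. The mapping $F_0$ is piecewise affine. Lemma~\ref{hoff}, applied to $I-F_0$ on each polyhedron where it is affine, shows that $d(q)\le C\|q-F_0(q)\|_M$ when the right-hand side is small. This extends to all of $\cB_R$ because $d\le R$ there. For $\ve=0$ the proof of \eqref{firm} has no error terms and applies to all $q'$. Taking for $q'$ the point of $S$ nearest to $q$, we get $d(F_0(q))^2+\|q-F_0(q)\|_M^2\le d(q)^2$. These two facts give \eqref{fast} for $\ve=0$.

To obtain \eqref{fast} for small $\ve>0$, with a larger $\theta<1$, it now suffices to show that
\begin{equation}\label{pert}
\|F_\ve(q)-F_0(q)\|\le C\ve\big(\|\xi\|+d(q)\big).
\end{equation}
Near the origin we have $g=g_0+h$, where $h$ is continuous on the convex cone ${\rm dom}\,g_0$ and agrees with a quadratic form on each of finitely many polyhedral cones covering it; see \cite[Proposition~13.9]{rw}. Hence $g_\ve=g_0+\ve h$ on any given bounded set for small $\ve$. Let $y=\lm+\Phi_\ve(\xi)$, $\zeta=\prox_{g_\ve}(y)$ and $\zeta_0=\prox_{g_0}(y)$. Both proximal mappings vanish on $\partial g(0)\supset\Lm$, so \eqref{S} gives $\|\zeta\|+\|\zeta_0\|\le2\,\dist(y,\Lm)\le C(\|\xi\|+d(q))$. Adding the strong convexity inequalities of the two proximal problems, we get
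\[
\|\zeta-\zeta_0\|^2\le\ve\big(h(\zeta_0)-h(\zeta)\big)\le C\ve\big(\|\zeta\|+\|\zeta_0\|\big)\|\zeta-\zeta_0\|.
\]
Furthermore, $\Phi_\ve(\xi)-A\xi=O(\ve\|\xi\|)$, replacing $\ve\xi$ by $0$ in $\nabla_xL$ costs $O(\ve\|\xi\|)$, and $P_{\Th_\ve}=P_{\Th_0}$ on any given bounded set for small $\ve$. This proves \eqref{pert}.
\end{proof}

Write $\Delta q^k=q^{k+1}-q^k$, and similarly for $\xi^k$ and $\lm^k$. We abbreviate
\[
a_k=\|\xi^k\|,\qquad d_k=d(q^k),\qquad r_k=\|\Delta q^k\|_M,\qquad b_k=\|\Delta q^{k+1}-\Delta q^k\|_M .
\]
Suppose that $q^k\in\cB_{R/2}$ and that $\ve$ is small. Then $q^{k+1},q^{k+2}\in\cB_R$ by \eqref{firm} with $q'=\bar q$, and Lemma~\ref{step} gives
\begin{equation}\label{rec}
r_{k+1}^2+b_k^2\le(1+C\ve)r_k^2,\qquad d_{k+1}^2\le\theta d_k^2+C\ve^2a_k^2,\qquad r_k\le C(d_k+\ve a_k).
\end{equation}
To connect the iterates with Section~\ref{s3}, consider
\[
\om^k=(x^{k+1},\nu^{k+1},z^{k+2},\lm^{k+2})\in\Gamma,\qquad\nu^{k+1}=-c^{-1}\Delta\xi^k-\nabla_xL(x^k,2\lm^{k+1}-\lm^k).
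\]
The residuals of $\om^k$ are
\begin{equation}\label{res}
u^k=-\ve\Delta\lm^{k+1},\qquad v^k=-c^{-1}\Delta\xi^k+A^*(\Delta\lm^{k+1}-\Delta\lm^k)+O(\ve r_k).
\end{equation}
In particular, $u^k=O(\ve r_k)$ and $v^k=O(r_k)$. For $\mu\in\Lm$ define
\[
U_k(\mu)=\frac1{4c}\|\xi^k\|^2+\frac12\|\lm^{k+1}-\mu\|^2-\frac12\la A\xi^k,\Delta\lm^k\ra .
\]
Expanding the squares shows that $U_k(\mu)-U_{k+1}(\mu)$ equals
\[
\sm\big\la-c^{-1}\Delta\xi^k+A^*(\Delta\lm^{k+1}-\Delta\lm^k),\xi^{k+1}\big\ra-\la\Delta\lm^{k+1},\lm^{k+2}-\mu\ra+O(r_k^2).
\]
In view of \eqref{psi} and \eqref{res}, this means that
\begin{equation}\label{tele}
U_k(\mu)-U_{k+1}(\mu)=\rho\Psi_\mu(\om^k)+O(r_k^2+\ve r_ka_k).
\end{equation}
Note also that $U_k(\mu)$ is a quadratic form in $(q^k-(0,\mu),\Delta\lm^k)$ which is positive definite in the first argument. So there is $\beta\ge1$, depending only on $c$ and $A$, such that
\begin{equation}\label{U}
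\beta^{-1}\|q^k-(0,\mu)\|_M^2-\beta r_k^2\le U_k(\mu)\le\beta\|q^k-(0,\mu)\|_M^2+\beta r_k^2.
\end{equation}

\begin{Lemma}[Lyapunov function]\label{lyap}
For every $R>0$ there is $K>0$ such that, for small $\ve$ and every growth multiplier $\mu$ with $(0,\mu)\in\cB_R$, the numbers $V_k(\mu)=U_k(\mu)+Kd_k^2$ satisfy
\begin{align}
&\frac1{2\beta}\|q^k-(0,\mu)\|_M^2\le V_k(\mu)\le2\beta\|q^k-(0,\mu)\|_M^2+2Kd_k^2&&\mbox{if }q^k\in\cB_R,\label{V}\\
&V_{k+1}(\mu)\le V_k(\mu)-\frac{\ve\ell}4a_k^2-d_k^2&&\mbox{if }q^k\in\cB_{R/2}.\label{desc}
\end{align}
\end{Lemma}

\begin{proof}
By \eqref{fast}, $r_k^2\le C(d_k^2+\ve^2a_k^2)$ if $q^k\in\cB_R$. So \eqref{V} follows from \eqref{U} when $K$ is large and $\ve$ is small. Let now $q^k\in\cB_{R/2}$. Since $x^{k+1}$ and $u^k$ are $O(\ve)$, Theorem~\ref{mono} applies to $\om^k$. Using $a_{k+1}=a_k+O(r_k)$, we get
\[
\rho\Psi_\mu(\om^k)\ge\frac{\ve\ell}2a_{k+1}^2-Cr_k^2-C\ve r_ka_{k+1}^2\ge\frac{\ve\ell}2a_k^2-C(r_k^2+\ve r_ka_k).
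\]
Combining this with \eqref{tele} and \eqref{rec}, we arrive at
\[
V_{k+1}(\mu)-V_k(\mu)\le-\frac{\ve\ell}2a_k^2+C(1+K)\ve^2a_k^2+\big(C-K(1-\theta)\big)d_k^2 .
\]
Choosing first $K$ large and then $\ve$ small gives \eqref{desc}.
\end{proof}

\begin{Theorem}[convergence from arbitrary multipliers]\label{conv}
Assume {\rm(H)} and let $D>0$. Then there is $\bar\rho>0$ such that, for any $\rho\ge\bar\rho$ and any starting point with
\begin{equation}\label{start}
\|x^0-\ox\|\le D/\rho\qquad\mbox{and}\qquad\|\lm^0\|\le D,
\end{equation}
the sequence generated by Algorithm~{\rm\ref{Alg}} converges to $(\ox,\hlm)$ for some $\hlm\in\Lm$. Moreover, there are $R$ and $C$, independent of $\rho$ and of the starting point, such that for all $k$
\begin{equation}\label{tail}
q^k\in\cB_{R/2},\qquad\sum_{j\ge0}r_j^2<\infty,\qquad\ve\sum_{j\ge k}a_j^2\le C\|q^k-(0,\hlm)\|_M .
\end{equation}
\end{Theorem}

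\begin{proof}
Choose $D_1\ge1$ such that \eqref{start} implies $q^0\in\cB_{D_1}$, and put $R=10\beta D_1$. Take $\theta$ and $K$ for this $R$, and choose $k_0$ with $8K\theta^{2k_0}D_1^2\le1$.

For small $\ve$, estimate \eqref{firm} with $q'=\bar q$ shows that $q^k\in\cB_{2D_1}$ for $k\le k_0$. By \eqref{fast}, we have $d_{k_0}\le\theta^{k_0}D_1+C\ve$, so $2Kd_{k_0}^2\le1$ for small $\ve$. Hence $V_{k_0}(\olm)\le8\beta D_1^2+1$ by \eqref{V}. Suppose that $q^0,\dots,q^k\in\cB_{R/2}$ for some $k\ge k_0$. Then $q^{k+1}\in\cB_R$, and Lemma~\ref{lyap} gives
\[
\|q^{k+1}-\bar q\|_M^2\le2\beta V_{k+1}(\olm)\le2\beta V_{k_0}(\olm)\le18\beta^2D_1^2<(R/2)^2.
\]
By induction, all iterates lie in $\cB_{R/2}$. Thus \eqref{desc} holds for every $k$ with $\mu=\olm$. It follows that $a_k$ and $d_k$ are square summable, and so is $r_k$ by \eqref{rec}.

In particular, $\xi^k\to0$, and by \eqref{S} the bounded sequence $\lm^k$ has a cluster point $\hlm\in\Lm$. From \eqref{res} and Lemma~\ref{euler}(a) we obtain
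\[
\sm\|\lm^{k+2}-\hlm\|^2-\sm\|\lm^{k+1}-\hlm\|^2\le-\rho\la u^k,\lm^{k+2}-\hlm\ra\le\la v^k,\xi^{k+1}\ra+C\ve a_{k+1}^2\le C(r_k^2+a_{k+1}^2).
\]
The right-hand side is summable. So $\|\lm^k-\hlm\|$ converges, and its limit must be zero.

Finally, $V_k(\olm)\to\sm\|\hlm-\olm\|^2$. Summing \eqref{desc} gives
\[
\frac{\ve\ell}4\sum_{j\ge k}a_j^2\le V_k(\olm)-\sm\|\hlm-\olm\|^2\le C\|q^k-(0,\hlm)\|_M,
\]
since $a_k$, $d_k$ and $r_k$ are all $O(\|q^k-(0,\hlm)\|_M)$.
\end{proof}

\section{Linear Rate of Convergence}\label{s5}

Nothing is known about second-order conditions at the limit $\hlm$, so no error bound for the KKT system is available there. We prove instead that slow convergence would contradict the conservation law of Theorem~\ref{cons}.

Fix a sequence as in Theorem~\ref{conv}, use the quadratic model of Section~\ref{s3} at its limit $\hlm$, and put
\[
\cA_k=\sum_{j\ge k}a_j^2,\qquad\cR_k=\sum_{j\ge k}r_j^2,\qquad m_k=\sup_{j\ge k}\|q^j-(0,\hlm)\|_M .
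\]
Then $m_k\to0$ and $\om^k\to\widehat\om$, and \eqref{tail} gives
\begin{equation}\label{Am}
\ve\cA_k\le Cm_k .
\end{equation}
In this section, the constants $\hC$ and the threshold in the phrase ``for large $k$'' may depend on $\ve$ and on the sequence. The constants $C$, and the threshold for $\ve$, still depend on neither.

\begin{Lemma}[estimate for the dual steps]\label{dual}
For small $\ve$ and large $k$,
\[
\sum_{j\ge k}\|\Delta\lm^j\|^2\le C\big(r_k^2+\ve\cR_k+\ve^2m_k^2\cA_k\big).
\]
\end{Lemma}

\begin{proof}
Recall that $N$ is the number of pieces of $\Gamma$, and put $s_k=b_k+\dots+b_{k+N}+\ve r_k+\ve a_k^2$. We claim that
\begin{equation}\label{sk}
\|\Delta\lm^k\|\le Cs_k\quad\mbox{for large }k.
\end{equation}
Two of the points $\om^k,\dots,\om^{k+N}$, say $\om^i$ and $\om^j$ with $i<j$, lie in the same piece $G$. For large $k$ this piece contains $\widehat\om$. Consequently, $u_\circ(\om^i)$ is the image of $\om^i-\widehat\om\in{\rm span}(G-G)$ under the linear mapping $(x,\nu,z,\lm)\mapsto z-Ax$. Put $w=\rho u_\circ(\om^i)$. Taking a preimage of least norm, we find $\om_1=(x_1,\nu_1,z_1,\lm_1)\in{\rm span}(G-G)$ with
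\[
z_1-Ax_1=w,\qquad\|\om_1\|\le C\|w\|,
\]
where $C$ depends only on $A$ and on the pieces. Let $(x_2,\nu_2,z_2,\lm_2)=\om^j-\om^i$. By Lemma~\ref{piece}(b),
\begin{equation}\label{sym}
\la w,\lm_2\ra=\la\lm_1,z_2\ra-\la x_1,A^*\lm_2+\nu_2\ra .
\end{equation}

For $k\le l\le k+N+1$ we have $r_l\le Cr_k$ by \eqref{rec}, and $\Delta q^l=\Delta q^k+O(s_k)$. Since $z^{l+1}=\Phi(x^l)-\ve\Delta\lm^l$, it follows that $z_2=O(\ve r_k)$. The definition of $v$ and \eqref{res} give
\[
A^*\lm_2+\nu_2=v^j-v^i+O(\ve r_k)=O(s_k).
\]
Thus \eqref{sym} yields $|\la w,\lm_2\ra|\le Cs_k\|w\|$. On the other hand, by \eqref{model} and \eqref{res},
\[
w=-\Delta\lm^{i+1}+O(\ve a_{i+1}^2)=-\Delta\lm^k+O(s_k),\qquad\lm_2=(j-i)\Delta\lm^k+O(s_k).
\]
Hence $\lm_2=-(j-i)w+O(s_k)$, so that $\|w\|^2\le Cs_k\|w\|$. This proves \eqref{sk}.

Summing the first inequality in \eqref{rec} gives $\sum_{j\ge k}b_j^2\le r_k^2+C\ve\cR_k$. We also have $\sum_{j\ge k}a_j^4\le Cm_k^2\cA_k$. The lemma follows by squaring and summing \eqref{sk}.
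\end{proof}

\begin{Lemma}[estimate for the full steps]\label{full}
For small $\ve$ there is a constant $\hC_1\ge1$ such that
\begin{equation}\label{Rk}
\cR_k\le\hC_1r_k^2+C\ve^2m_k^2\cA_k\quad\mbox{for large }k.
\end{equation}
\end{Lemma}

\begin{proof}
Let $j\ge k$. Apply \eqref{wdiff} to $\om=\om^j$ and $\om'=\om^{j+1}$, and multiply by $\rho$. By \eqref{model} and \eqref{res},
\begin{align*}
\rho\big(W_\circ(\om^{j+1})-W_\circ(\om^j)\big)\le{}&-c^{-1}\|\Delta\xi^{j+1}\|^2+\la\Delta\lm^{j+2}-\Delta\lm^{j+1},A\Delta\xi^{j+1}\ra+\la\Delta\lm^{j+1},\Delta\lm^{j+2}\ra\\
&+C\ve\big(r_j^2+m_ka_{j+2}\|\Delta\xi^{j+1}\|+m_ka_{j+1}\|\Delta\lm^{j+2}\|\big).
\end{align*}
Young's inequality turns this into
\begin{align*}
\frac1{2c}\|\Delta\xi^{j+1}\|^2\le{}&\rho\big(W_\circ(\om^j)-W_\circ(\om^{j+1})\big)\\
&+C\big(\|\Delta\lm^{j+1}\|^2+\|\Delta\lm^{j+2}\|^2+\ve r_j^2+\ve^2m_k^2(a_{j+1}^2+a_{j+2}^2)\big).
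\end{align*}
By \eqref{wloj} and \eqref{model}, we have $W_\circ(\om^j)\to0$ and $\rho|W_\circ(\om^k)|\le\hC(r_k^2+m_k^2a_{k+1}^2)$. Summing over $j\ge k$ and using Lemma~\ref{dual}, we obtain
\begin{equation}\label{pre}
\cR_k\le\hC\big(r_k^2+m_k^2a_{k+1}^2\big)+C\ve\cR_k+C\ve^2m_k^2\cA_k .
\end{equation}
Next, $a_{k+1}^2=\sum_{j>k}(a_j^2-a_{j+1}^2)\le C\sqrt{\cR_k\cA_k}$ by the Cauchy--Schwarz inequality. So the term $\hC m_k^2a_{k+1}^2$ is at most $\ve^2m_k^2\cA_k+\hC m_k^2\cR_k$, with a new $\hC$. The resulting coefficient of $\cR_k$ on the right of \eqref{pre} is $C\ve+\hC m_k^2$. Its first term is at most $\frac14$ for small $\ve$, and its second is at most $\frac14$ for large $k$. Since $\cR_k<\infty$, we get \eqref{Rk}.
\end{proof}

We can now prove the main result.

\begin{Theorem}[R-linear convergence from arbitrary multipliers]\label{main}
Let $g$ be CPLQ, let $\Th$ be a convex polyhedron, and let $\ph$ and $\Phi$ be $\mathcal C^2$ with second derivatives that are Lipschitz near $\ox$. Suppose that the SOSC \eqref{sosc} holds at $\ox$ for at least one Lagrange multiplier, and let $c>0$ satisfy $c\|\nabla\Phi(\ox)\|^2<1$. Then for every $D>0$ there is $\bar\rho>0$ with the following property. If
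\[
\rho\ge\bar\rho,\qquad\|x^0-\ox\|\le D/\rho,\qquad\|\lm^0\|\le D,
\]
then the sequence $(x^k,\lm^k)$ generated by Algorithm~{\rm\ref{Alg}} converges R-linearly to $(\ox,\hlm)$ for some $\hlm\in\Lm$. The ratio may depend on $\rho$ and on the starting point.
\end{Theorem}

\begin{proof}
We first sum the conservation law. Let $k$ be large and $j\ge k$. By \eqref{tele}, \eqref{res} and Theorem~\ref{cons},
\[
|U_j(\hlm)-U_{j+1}(\hlm)|\le\hC\big(r_j^2+m_k^2a_{j+1}^2\big)+C\big(\ve r_j(a_j+a_{j+1})+\ve^2a_{j+1}^3\big).
\]
Fix $i\ge k$, sum over $j\ge i$, and use $U_j(\hlm)\to0$ together with the lower bound in \eqref{U}. Taking the supremum over $i\ge k$ gives
\[
m_k^2\le\hC\big(\cR_k+m_k^2\cA_k\big)+C\big(\ve\sqrt{\cR_k\cA_k}+\ve^2m_k\cA_k\big).
\]
In view of \eqref{Am}, this implies
\begin{equation}\label{key}
m_k^2\le\hC\big(\cR_k+m_k^3\big)+C\ve\sqrt{\cR_k\cA_k}+C\ve m_k^2 .
\end{equation}

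We claim that $\cR_k\le2\hC_1r_k^2$ for all large $k$. Suppose that this fails for some large $k$. Then $\cR_k>0$, hence $m_k>0$, and \eqref{Rk} gives $\cR_k\le C\ve^2m_k^2\cA_k$. By \eqref{Am},
\[
\cR_k\le C\ve m_k^3\qquad\mbox{and}\qquad\ve\sqrt{\cR_k\cA_k}\le C\ve^2m_k\cA_k\le C\ve m_k^2 .
\]
Inserting these bounds into \eqref{key} and dividing by $m_k^2$, we obtain
\[
1\le\hC m_k+C\ve .
\]
Here $C$ is independent of $\ve$ and of the starting point, so $\bar\rho$ can be chosen to ensure $C\ve\le\sm$. Since $m_k\to0$, the last inequality is then false for large $k$. This proves the claim.

Consequently, $\cR_{k+1}=\cR_k-r_k^2\le\big(1-1/(2\hC_1)\big)\cR_k$ for large $k$. So $r_k\le\sqrt{\cR_k}$ is bounded by a geometric sequence with ratio less than one, and the same holds for $\|q^k-(0,\hlm)\|_M\le\sum_{j\ge k}r_j$.
\end{proof}

When the initial multiplier is close to $\olm$, as in \cite{fs12,hs21}, the rate is uniform. The same is true for arbitrary initial multipliers if the SOSC holds throughout $\Lm$.

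\begin{Theorem}[uniform linear rate]\label{unif}
Assume {\rm(H)}. Then there are $\delta,C,\bar\rho>0$ such that, for $\rho\ge\bar\rho$ and $\rho\|x^0-\ox\|+\|\lm^0-\olm\|\le\delta$, the iterates and their limit $(\ox,\hlm)$ satisfy
\begin{equation}\label{rate}
\rho\|x^k-\ox\|+\|\lm^k-\hlm\|\le Ce^{-k/(C\rho)}\big(\rho\|x^0-\ox\|+\dist(\lm^0,\Lm)\big)\quad\mbox{for all }k.
\end{equation}
If the SOSC holds at every multiplier in $\Lm$, then for each $D>0$ there are $C,\bar\rho>0$ such that \eqref{rate} holds for all $\rho\ge\bar\rho$ and all starting points satisfying \eqref{start}.
\end{Theorem}

\begin{proof}
In the first case take $D=\|\olm\|+1$ and $\delta\le1$. In both cases let $R$ be as in the proof of Theorem~\ref{conv}; it does not depend on $\ell,\gamma,\rho_0$. Let $(0,\mu^k)$ be the projection of $q^k$ onto $\{0\}\times\Lm$ in the norm $\|\cdot\|_M$, and let $t_k$ be the corresponding distance. Then $\|(0,\mu^k)-\bar q\|_M\le\|q^k-\bar q\|_M$, and $d_k\le t_k\le C(a_k+d_k)$ by \eqref{S}.

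We may assume that each $\mu^k$ is a growth multiplier. In the first case, Lemma~\ref{lyap} gives $\|q^k-\bar q\|_M\le C\delta$, so Theorem~\ref{growth} applies when $\delta$ is small. In the second, Theorem~\ref{growth} and compactness allow us to choose $\ell,\gamma,\rho_0$ so that \eqref{qg} holds for all $\mu\in\Lm$ with $(0,\mu)\in\cB_R$.

Now apply Lemma~\ref{lyap} with $\mu=\mu^k$ from the index $k$ on. Since $V_k(\mu^k)\le Ct_k^2$, we get
\[
t_j\le\|q^j-(0,\mu^k)\|_M\le Ct_k\quad\mbox{for }j\ge k,\qquad\ve\sum_{j\ge k}t_j^2\le Ct_k^2 .
\]
It follows that $m_k\le Ct_k$, and that $l\,t_{k+l}^2\le C\sum_{j=k+1}^{k+l}t_j^2\le C\rho\,t_k^2$ for all $l\ge1$. So $t_k$ is at least halved every $O(\rho)$ iterations, which proves \eqref{rate}.
\end{proof}

\section{Examples}\label{s6}

The first example explains why it matters that no subproblem is solved. The other two show that the qualifications in Theorem~\ref{main} concerning the ratio and the smoothness are needed. In all three, $m=1$, the function $g$ is the indicator of $\{0\}$, and $\ox=0$.

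\begin{Example}[exact subproblems are NP-hard under the SOSC]\label{hard}
Let $E$ be the adjacency matrix of a graph on $n$ vertices with stability number $\alpha$. Take $\Th=\R^n_+$, $\ph(x)=\sm\la(I+E)x,x\ra$ and $\Phi(x)=x_1+\dots+x_n$. The SOSC holds at $(0,0)$. By the Motzkin--Straus theorem \cite{ms65}, the minimum of $\ph$ over $\{x\in\Th\,|\,\Phi(x)=t\}$ is $t^2/(2\alpha)$ for $t\ge0$. So for any $\lm<0$ and $\rho>0$, the minimizers of $\cL(\cdot,\lm,\rho)$ over $\Th$ satisfy $\Phi(x)=-\lm/(\rho+1/\alpha)$. They tend to $\ox$ as $\lm\to0$, and the updated multiplier is $\lm/(1+\rho\alpha)$. Thus one exact ALM iteration, started arbitrarily close to the solution, determines $\alpha$.
\end{Example}

\begin{Example}[the limit may be critical, and the ratio is not uniform]\label{ratio}
Take $\Th=\R^2$, $\ph(x)=\sm x_1^2$ and $\Phi(x)=\sm x_2^2$. Then $\Lm=\R$, the SOSC holds exactly at the positive multipliers, and $0$ is critical, since $\nabla\Phi(0)=0$ and $\nabla^2_{xx}L(0,0)$ is singular. If $x_2^0=0$, then $\lm^k=\lm^0$ for all $k$, so every multiplier occurs as a limit. Next, let $\lm^0=0$ and $x^0=(0,t)$ with $t\ne0$. For fixed $\rho$ and $k$ we have $x_2^k/t\to1$ as $t\to0$. Hence no estimate of the form \eqref{rate} holds for all these starting points. Nevertheless, for large $\rho$ and small $t$, each of these sequences converges R-linearly by Theorem~\ref{main}.
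\end{Example}

\begin{Example}[$\mathcal C^2$ data are not enough for a linear rate]\label{c2}
Take $\Th=\R$, $\ph(x)=\frac25|x|^{5/2}$ and $\Phi(x)=\sm x^2$. The SOSC holds at every positive multiplier. Fix any $\rho,c>0$ and put $\tau=c/\rho$. For $x>0$ the iteration is
\[
\lm^+=\lm+\sm\rho x^2,\qquad x^+=x\big(1-\tau(\sqrt x+\lm+\rho x^2)\big).
\]
Let $w=\lm/\sqrt x$. If $x$ is small and $w\in[-\sm,0]$, then
\begin{equation}\label{slow}
0<1-2\tau\sqrt x\le x^+/x\le1-\sm\tau\sqrt x .
\end{equation}
Moreover, $w=0$ implies $w^+>0$, while $w=-\sm$ implies
\[
w^+\le-\sm(1-\rho x^{3/2})(1-\sm\tau\sqrt x)^{-1/2}<-\sm .
\]
Fix a small $x^0>0$. The intermediate value theorem then gives nested compact intervals of values of $\lm^0$ such that $w^k$ maps the $k$th interval onto $[-\sm,0]$. For $\lm^0$ in their intersection, \eqref{slow} holds at every step. So $(x^k,\lm^k)\to(0,0)$ and $x^{k+1}/x^k\to1$, and the convergence is not R-linear.
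\end{Example}

The proofs use the finiteness of the family of pieces in an essential way, and we make no claim for nonpolyhedral problems such as nonlinear semidefinite programs.

{\small
\begin{thebibliography}{99}
\bibitem{a00} M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, {\em SIAM J. Optim.} 10 (2000), 1116--1135.
\bibitem{as58} K. J. Arrow and R. M. Solow, Gradient methods for constrained maxima, with weakened assumptions, in {\em Studies in Linear and Non-Linear Programming}, Stanford University Press, 1958.
\bibitem{bksv16} M. Benning, F. Knoll, C.-B. Sch\"onlieb and T. Valkonen, Preconditioned ADMM with nonlinear operator constraint, in {\em System Modeling and Optimization}, Springer, 2016.
\bibitem{Ber82} D. P. Bertsekas, {\em Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.
\bibitem{cp11} A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, {\em J. Math. Imaging Vision} 40 (2011), 120--145.
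\bibitem{cmv19} C. Clason, S. Mazurenko and T. Valkonen, Acceleration and global convergence of a first-order primal-dual method for nonconvex problems, {\em SIAM J. Optim.} 29 (2019), 933--963.
\bibitem{dl18} D. Drusvyatskiy and A. S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, {\em Math. Oper. Res.} 43 (2018), 919--948.
\bibitem{fs12} D. Fern\'andez and M. V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, {\em SIAM J. Optim.} 22 (2012), 384--407.
\bibitem{hs21} N. T. V. Hang and M. E. Sarabi, Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems, {\em SIAM J. Optim.} 31 (2021), 2665--2694. Numbering refers to arXiv:2010.11379.
\bibitem{hs23} N. T. V. Hang and E. Sarabi, Convergence of augmented Lagrangian methods for composite optimization problems, arXiv:2307.15627.
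\bibitem{hs26} N. T. V. Hang and E. Sarabi, Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems, arXiv:2610.13741.
\bibitem{hy12} B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, {\em SIAM J. Imaging Sci.} 5 (2012), 119--149.
\bibitem{h52} A. J. Hoffman, On approximate solutions of systems of linear inequalities, {\em J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{iks15} A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption, {\em Comput. Optim. Appl.} 60 (2015), 111--140.
\bibitem{is15} A. F. Izmailov and M. V. Solodov, Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it, {\em TOP} 23 (2015), 1--26.
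\bibitem{ldww26} B. Liu, K. Deng, Z. Wang and Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847.
\bibitem{lt92} Z.-Q. Luo and P. Tseng, Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, {\em SIAM J. Optim.} 2 (1992), 43--54.
\bibitem{ms65} T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, {\em Canad. J. Math.} 17 (1965), 533--540.
\bibitem{rob81} S. M. Robinson, Some continuity properties of polyhedral multifunctions, {\em Math. Programming Stud.} 14 (1981), 206--214.
\bibitem{r23} R. T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, {\em Math. Program.} 199 (2023), 375--420.
\bibitem{rw} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, 1998.
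\bibitem{v14} T. Valkonen, A primal-dual hybrid gradient method for nonlinear operators with applications to MRI, {\em Inverse Problems} 30 (2014), 055012.
\bibitem{wb84} J. C. Willems and C. I. Byrnes, Global adaptive stabilization in the absence of information on the sign of the high frequency gain, in {\em Analysis and Optimization of Systems}, Springer, 1984.
\bibitem{xyl26} X. Xie, L. Yang and Q. Li, Local convergence analysis of ADMM for nonconvex composite optimization, arXiv:2603.20751.
\bibitem{zl26} L. Zhu and J. Li, Nonconvex composite functional constraints via first-order augmented Lagrangian methods under local regularity, arXiv:2607.08954.
\end{thebibliography}}
\end{document}
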